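\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bJ}{\mathbf J}
\newcommand{\sR}{\mathsf R}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sE}{\mathsf E}
\newcommand{\sI}{\mathsf I}
\newcommand{\sv}{\mathsf v}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\de}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\title{Bayes-optimal learning of high-dimensional controlled\\
Gaussian dynamical systems: a replica formula and its proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

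\begin{document}
\maketitle

\begin{abstract}
Neural differential equations driven by Gaussian random fields were recently
proposed as solvable teacher--student models, and analyzed for online stochastic
gradient descent. We ask how well any algorithm can learn them. We take the
covariance and the confinement to be polynomial, the state and control dimensions
to be proportional, and a fixed number of trajectories to be observed at finitely
many times. When the measurements or the dynamics are noisy, we prove an exact
formula for the limiting mutual information between the control and the data. It
gives a lower bound on the error of every estimator, and the posterior mean
attains this bound in the limit of vanishing Gaussian side information. The
trajectory is hidden and the same field acts at all times, so the model has no
independent layers and its interpolating free energy is not convex. The proof
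replaces convexity by an order property of Hamilton--Jacobi characteristics.
\end{abstract}

\tableofcontents

\section{Introduction}

A theory of learning has to describe what a given algorithm does, and also what
the data allow. For perceptrons and generalized linear models, the second
question is answered by replica formulas, which are now theorems \cite{BKMMZ}.
They give the optimal learning curve and locate its phase transitions. They are
also the benchmark against which algorithms are judged.

Here we consider the same question for neural differential equations
\cite{NODE}. Urbani \cite{U} introduced a class of such models in which a Teacher
follows a Gaussian random vector field that depends on a high-dimensional
control. A Student knows the field, sees a few snapshots of each trajectory, and
must find the control. That work derives dynamical mean field theory (DMFT)
equations for online stochastic gradient descent (SGD). The best possible
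performance is not addressed there. Three features make it hard to compute:
\begin{itemize}
\item The path between two snapshots is hidden. The likelihood of a control is an
integral over the trajectories of a non-linear, possibly chaotic, system.
\item The same field and the same control act at every time. The hidden path is
both the input and the output of the disorder, so layers cannot be removed one at
a time.
\item The natural interpolation leads to a Hamilton--Jacobi equation in which
neither the Hamiltonian nor the initial condition is convex.
\end{itemize}
We show that the problem nevertheless has an exact solution. Its order parameters
are a scalar overlap for the control and a two-time overlap for the hidden path.

\subsection{Related Literature}

The Teacher without control, including its chaotic phases, is analyzed by DMFT in
\cite{FU}. The static problem of inverting one Gaussian random map was studied
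with replicas in \cite{Fy}. Rigorous replica formulas are known for generalized
linear models \cite{BKMMZ}, for two layers \cite{Gab}, and for regression on an
observed time series \cite{TLB}. The closest result is that of Chen and Xia
\cite{CX}, for any number of layers. Their proof is an induction on layers and
uses their independence. We are not aware of an earlier formula, rigorous or not,
for the models of \cite{U}.

We use the Hamilton--Jacobi approach of Mourrat \cite{M}, with an interpolation
modelled on \cite{BKMMZ,CX}. Our upper bound on the information is a form of
adaptive interpolation \cite{BM}. Order-preserving paths and monotone gradients
appear in \cite{Ree,CMX}. The selection principle of \cite{CMX} also needs the
free energy to be jointly convex, which fails here. For equations of perceptron
type, \cite{CM26} needs convexity of only one of two parts of the initial
condition, but our initial condition does not split in two. The strategy of
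representing a free energy as a critical value is that of \cite{CM23}, where it
is carried out by the cavity method. We carry it out instead by adapting to a
partial order the argument of Dafermos \cite{Da} for backward characteristics of
scalar conservation laws.

\subsection{Contribution}

We work with polynomial covariance and confinement, and let the dimensions grow
at a fixed horizon $T$ and a fixed number $n$ of trajectories.
Theorem~\ref{main} gives the limiting mutual information whenever the
measurements or the dynamics are noisy. There is no condition of weak coupling or
short time. The theorem also gives an error $1-m_*$ that no estimator can beat,
and that is attained as an auxiliary Gaussian hint on the control is removed.

Let $\sigma$ be the ratio of the control dimension to the state dimension. For
noisy measurements and a field that does depend on the control,
Corollary~\ref{cor} draws three consequences.
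\begin{itemize}
\item The lowest power of the control in the field decides whether $m_*$ has a
threshold in $n/\sigma$. If that power is at least three, $m_*$ jumps there.
\item For a deterministic Teacher observed at its endpoints, $m_*\to1$ as the
measurement noise vanishes if $n>\sigma$, and not if $n<\sigma$. This holds at
every fixed horizon.
\item If the Teacher has Langevin noise, or its origin is undamped and linearly
driven, then $1-m_*\le K\sigma/n$ with $K$ independent of $T\ge1$, for bounded
measurement noise. This covers the example of \cite{U}.
\end{itemize}

\section{The model and the main result}

\subsection{The data model: the Teacher}

The control $\theta^*$ is uniform on the sphere of radius $\sqrt{d_\theta}$ in
$\R^{d_\theta}$. The state $x(t)\in\R^d$ starts uniformly on the sphere of radius
$\sqrt d$ and obeys
\begin{equation}\label{teacher}
\de x=\big[-\hat\mu(|x|^2/d)\,x+r(x,\theta^*)\big]\de t+\sqrt{2/\beta}\,\de B .
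\end{equation}
Here $B$ is a Brownian motion and $\beta\in(0,\infty]$. The value $\beta=\infty$
gives a deterministic Teacher. The field $r$ is centered Gaussian, with
\[
\E\, r_i(x,\theta)r_j(x',\theta')=\delta_{ij}\,
G\big(x\cdot x'/d,\ \theta\cdot\theta'/d_\theta\big).
\]
We make two assumptions.
\begin{itemize}
\item[(A1)] $G(q,m)=\sum_{a\ge1,\,b\ge0}g_{ab}q^am^b$ is a non-zero polynomial
with $g_{ab}\ge0$.
\item[(A2)] $\hat\mu$ is a polynomial with positive leading coefficient, and
$2\deg\hat\mu+1>\deg_qG$.
\end{itemize}
We realize the field as $r=\bJ\Phi$, where $\bJ$ has independent standard
Gaussian entries and
$\Phi(x,\theta)=\bigoplus_{a,b}\sqrt{g_{ab}}\,(x/\sqrt d)^{\otimes a}\otimes
(\theta/\sqrt{d_\theta})^{\otimes b}$.

\subsection{The dataset}

We draw $n$ trajectories $x^\alpha$ with the same $r$ and $\theta^*$, and with
independent initial conditions and Brownian motions. Given times
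$0<s_1<\dots<s_P=T$ and a noise level $\Delta\ge0$, the dataset is
\[
\mathcal D=\big\{x^\alpha(0),\ x^\alpha(s_j)+\sqrt\Delta\,Z^\alpha_j
\big\}_{\alpha\le n,\ j\le P}.
\]
The letters $Z$ and $z$ always denote independent standard Gaussian noise. The
case $P=1$ is learning from endpoints. Larger $P$ covers the monitored and masked
datasets of \cite{U}.

\subsection{Bayesian inference: the Student}

The Student knows everything except $\theta^*$ and the realizations of the noise.
We also allow a hint $y=\sqrt\gamma\,\theta^*+z$ with $\gamma\ge0$. The original
problem is $\gamma=0$. An infinitesimal $\gamma$ acts as a pinning field, which
is needed for instance when $G$ is even in $m$. Define
\[
I_d(\gamma)=\frac1d I(\theta^*;\mathcal D,y\mid r),\qquad
\mmse_d(\gamma)=\frac1{d_\theta}\E\big|\theta^*-\E[\theta^*\mid\mathcal D,y,r]\big|^2 .
\]

\subsection{High-Dimensional Asymptotics}

Let $d\to\infty$ with $\sigma_d=d_\theta/d\to\sigma\in(0,\infty)$ and all other
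parameters fixed. Each trajectory supplies $Pd$ measurements, so fixed $n$ is the
proportional regime.

The function $G$ acts entrywise on matrices and kernels, $\circ$ is the entrywise
product, and $\preceq$ is the positive semidefinite order. For matrices,
$\ip\cdot\cdot$ and $|\cdot|$ are the Frobenius product and norm.

The DMFT correlation $C$ of the Teacher is the unique continuous solution of
\begin{equation}\label{dmft}
C(t,s)=R(t,0)R(s,0)+\int_0^t\!\!\int_0^s R(t,u)R(s,v)
\Big[\tfrac2\beta\delta(u-v)+G(C(u,v),1)\Big]\de v\,\de u ,
\end{equation}
where $R(t,u)=\exp(-\int_u^t\hat\mu(C(v,v))\de v)$. It is constructed in
Sec.~\ref{cont}. For a kernel $0\preceq Q\preceq C$ and $m\in[0,1]$, set
\[
U_{Q,m}(t,s)=\int_0^t\!\!\int_0^s R(t,u)R(s,v)
\Big[\tfrac2\beta\delta(u-v)+G(C(u,v),1)-G(Q(u,v),m)\Big]\de v\,\de u .
\]
We view $U_{Q,m}$ as an operator on $L^2[0,T]\oplus\R^P$, where the second
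summand holds the values at $s_1,\dots,s_P$. For $\Delta>0$ and a trace class
operator $\Lambda\succeq0$ on $L^2[0,T]$, define
\begin{align}
\mathcal P(Q,m,\Lambda)&=\tfrac12\log\det\big(1+(\Lambda\oplus\Delta^{-1})U_{Q,m}\big)
-\tfrac12\tr\Lambda(C-Q),\label{pot}\\
\cE(m)&=\inf_{0\preceq Q\preceq C}\ \sup_{\Lambda\succeq0}\ \mathcal P(Q,m,\Lambda).
\end{align}

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[(i)] If $\Delta>0$, then for all $\beta\in(0,\infty]$ and $\gamma\ge0$,
$I_d(\gamma)$ converges to
\begin{equation}\label{formula}
I(\gamma)=\min_{0\le m<1}\Big\{\frac\sigma2\big[\gamma(1-m)-m-\log(1-m)\big]
+n\big[\cE(m)-\cE(1)\big]\Big\}.
\end{equation}
\item[(ii)] In this case let $m_*(\gamma)$ be the largest minimizer. Then
$\liminf_d\mmse_d(\gamma)\ge1-m_*(\gamma)$ for every $\gamma\ge0$. For all but
countably many $\gamma>0$, $\mmse_d(\gamma)\to1-m_*(\gamma)$. Moreover
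$m_*(\gamma)\to m_*:=m_*(0)$ as $\gamma\downarrow0$.
\item[(iii)] If $\Delta=0$ and $\beta<\infty$, then $I_d(\gamma)$ converges to the
limit $I(\gamma)$ of \eqref{formula} as $\Delta\downarrow0$. Part {\rm(ii)} holds
with $m_*(\gamma)$ defined by $I'(\gamma^+)=\frac\sigma2(1-m_*(\gamma))$.
\end{itemize}
\end{theorem}

By Cauchy--Schwarz, every square-integrable estimator $\hat\theta(\mathcal D,r)$
therefore satisfies
\[
\limsup_d\frac{(\E\,\hat\theta\cdot\theta^*)^2}{d_\theta\,\E|\hat\theta|^2}\le m_* .
\]
The bound applies to online SGD and to empirical risk minimization, with any
loss and with exact or noisy backpropagation.

\section{Models: generalization}\label{net}

Theorem~\ref{main} follows from a result in discrete time, with arbitrary linear
memory and colored noise. The colored noise will be used to reduce $n$
trajectories to one.

A \emph{causal network} consists of a covariance $G$ as in (A1), now allowed to
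vanish, and four $L\times L$ matrices: a strictly lower triangular $\sR$, and
$C_0\succeq0$, $\Sigma\succ0$, $\Lambda_0\succeq0$. Writing $\theta$ for
$\theta^*$, its state $X=(x_1,\dots,x_L)\in\R^{d\times L}$ and its observation are
\begin{equation}\label{network}
X=X_0+\big[r(\Pi X,\theta)+\Omega\big]\sR^{\top},\qquad Y=X\Lambda_0^{1/2}+Z .
\end{equation}
The rows of $X_0$ and $\Omega$ are independent, with laws $\mathcal N(0,C_0)$ and
$\mathcal N(0,\Sigma)$. The maps $r$ and $\Pi$ act on columns. The equation
$C=C_0+\sR[\Sigma+G(C,1)]\sR^\top$ defines $C$ recursively, and we assume
$C\succ0$. Finally, $\Pi x=\chi(|x|^2/d)x$ is a cutoff, where $\chi$ is smooth,
compactly supported, and equal to $1$ on a neighborhood of $[0,\max_kC_{kk}]$.

Call $(Q,m)$ \emph{admissible} if $0\preceq Q\preceq C$ and $0\le m\le1$. Put
\begin{align*}
U_{Q,m}&=\sR\big[\Sigma+G(C,1)-G(Q,m)\big]\sR^\top,\\
\sP(Q,m,\Lambda)&=\tfrac12\log\det\big(1+(\Lambda_0+\Lambda)U_{Q,m}\big)
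-\tfrac12\ip\Lambda{C-Q},\\
\sS(m,\lambda)&=\tfrac\sigma2\big[\log(1+\gamma+\lambda)-\lambda(1-m)\big],
\end{align*}
and $w_l=\max_k|\sR_{kl}|$.

\begin{theorem}\label{discrete}
For every causal network, $\sI_d=\frac1dI(X,\theta;Y,y\mid X_0,\bJ)$ converges to
\[
\sI=\min_{(Q,m)\ \mathrm{admissible}}\ \sup_{\Lambda\succeq0,\ \lambda\ge0}
\big\{\sP(Q,m,\Lambda)+\sS(m,\lambda)\big\}.
\]
More precisely:
\begin{itemize}
\item[(a)] For each admissible $(Q,m)$ there are $\Lambda\succeq0$ and
$\lambda\ge0$ with $\sI=\sP+\sS$ and $\Lambda_{ll}\le Mw_l^2$ for all $l$. The
constant $M$ depends only on $\chi$, $\sigma$, and upper bounds for
$\sum_lw_l$, for $\sum_k(\Lambda_0)_{kk}^{1/2}$, and for the degree and
coefficients of $G$.
\item[(b)] The minimum and the supremum are attained at a solution of
\begin{equation}\label{SE}
\begin{gathered}
C-Q=U(1+\tilde\Lambda U)^{-1},\qquad
\hat Q=\sR^\top(1+\tilde\Lambda U)^{-1}\tilde\Lambda\,\sR,\qquad
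\frac m{1-m}=\gamma+\lambda,\\
\Lambda=\hat Q\circ\partial_1G(Q,m),\qquad
\lambda=\sigma^{-1}\ip{\hat Q}{\partial_2G(Q,m)},
\end{gathered}
\end{equation}
where $U=U_{Q,m}$ and $\tilde\Lambda=\Lambda_0+\Lambda$.
\end{itemize}
\end{theorem}

In the proof, $Q$ arises as the overlap of two paths drawn from the posterior,
and $\hat Q$ as the overlap of their adjoint fields. The forward--backward
structure of the training equations in \cite{U} thus reappears in \eqref{SE}.

\section{Methods}

We interpolate by gradually hiding the field from the Student. The resulting free
energy solves a Hamilton--Jacobi equation almost everywhere, and its gradient is
monotone. We show that these two facts determine it. We then pass to $n$
trajectories and to continuous time. Constants $K$ and $c>0$ never depend on $d$.

\subsection{Preliminary estimates}

We use the Schur product theorem in the following form: $0\preceq M\preceq M'$
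and $0\preceq N\preceq N'$ imply $0\preceq M\circ N\preceq M'\circ N'$. In
particular $U_{Q,m}\succeq0$, and it is non-increasing in $Q$ and $m$.

Let $\kappa$ be $1$ plus $d^{-1/2}$ times the largest injective norm of the
Gaussian tensors forming $\bJ$. The usual net argument gives
$\mathbb P(\kappa>K+u)\le e^{-du^2/K}$, so all exponential moments of $\kappa$
are bounded in $d$. The map $(x,\theta)\mapsto r(\Pi x,\theta)$ is
$K\kappa$-Lipschitz and bounded by $K\kappa\sqrt d$. Also
$|\Phi(\Pi x,\theta)|\le K$.

The next estimate is of the type found in \cite{OV,PW}. We write $\mathsf h$ for
differential entropy.

\begin{lemma}\label{ent}
Let $\xi,\xi'\in\R^N$ be square integrable, let $\cG$ be a $\sigma$-field, and let
$Z$ be independent of all three. Then
$|\mathsf h(\xi+Z\mid\cG)-\mathsf h(\xi'+Z\mid\cG)|\le(N\,\E|\xi-\xi'|^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\xi_u=\xi+u(\xi'-\xi)$. Differentiating the conditional density and
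integrating by parts gives
$\frac{\de}{\de u}\mathsf h(\xi_u+Z\mid\cG)=
\E\big[(\xi'-\xi)\cdot\E[Z\mid\xi_u+Z,\cG]\big]$. Apply Cauchy--Schwarz.
\end{proof}

\subsection{Hiding the field}

Set $\Gamma=G(C,1)$ and $N_\tau=\Sigma+(1-\tau)\Gamma$. Take
$0\le\tau\le\bar\tau\le1$ and a triple $\zeta=(A,\Lambda,\lambda)$ with
$0\preceq A\preceq N_{\bar\tau}$, $\Lambda\succeq0$ and $\lambda\ge0$. In
\eqref{network}, substitute
\[
\bJ=\sqrt\tau\,\bJ_1+\sqrt{\bar\tau-\tau}\,\bJ_2,\qquad\Omega=V+W .
\]
Here $\bJ_1,\bJ_2$ are independent standard Gaussian matrices, and the rows of
$V$ and $W$ are independent with laws $\mathcal N(0,A)$ and
$\mathcal N(0,N_{\bar\tau}-A)$. The Student knows $\cG=\sigma(X_0,\bJ_1,V)$ and
observes $Y=X\Lambda^{1/2}+Z$ and $y=\sqrt\lambda\,\theta+z$. Let $\cF$ be
generated by $\cG,Y,y$, and define
\[
F_d^{\bar\tau}(\tau,\zeta)=\tfrac1d\ip\Lambda{\E X^\top X}+\sigma_d\lambda
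-\tfrac2dI(X,\theta;Y,y\mid\cG).
\]
At fixed $\bar\tau$ the law of $(X,\theta)$ does not depend on $(\tau,\zeta)$.
Only the knowledge of the Student changes. The original network is
$\tau=\bar\tau=1$ and $\zeta=\zeta_\star:=(0,\Lambda_0,\gamma)$.

\begin{lemma}\label{gauss}
As $d\to\infty$, $X^\top X/d\to C$ in $L^1$, and
$F^{\bar\tau}_d(\tau,\zeta)-F^{\tau}_d(\tau,\zeta)\to0$. Moreover
$F_d^{\bar\tau}(0,\zeta)$ converges to
\begin{equation}\label{psi}
\psi(\zeta)=\ip\Lambda C-\log\det\big(1+\Lambda\sR(N_0-A)\sR^\top\big)
+\sigma\big(\lambda-\log(1+\lambda)\big).
\end{equation}
\end{lemma}

\begin{proof}
The first two claims are immediate if $G=0$. Otherwise $\Gamma\succ0$, because
$C\succ0$. We use Gaussian conditioning as in \cite{Bo}. Let
$\phi_k=\Phi(\Pi x_k,\theta)$, and let $o_1,\dots,o_L$ be their Gram--Schmidt
orthonormalization, completed measurably in degenerate cases.

The vector $o_k$ is determined by $(X_0,\theta,V,W)$ and by the vectors
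$\bJ_io_l$ with $l<k$. Hence all the $\bJ_io_k$ are independent standard Gaussian
vectors, independent of $(X_0,\theta,V,W)$. The same argument, conditionally on
$\bJ_1$, shows that $(\bJ_2o_k)_k$ is independent of $(X_0,\theta,V,W,\bJ_1)$.
Let $\Xi_i$ be the matrix $(\bJ_io_1,\dots,\bJ_io_L)$ multiplied by the upper
triangular Cholesky factor of $\Gamma$. Its rows have law $\mathcal N(0,\Gamma)$.

Suppose that the normalized Gram matrix of $x_1,\dots,x_k$ converges in
probability to the corresponding block of $C$. The Gram matrix of
$\phi_1,\dots,\phi_k$ then converges to a block of $\Gamma$. The Cholesky factor
is continuous there, so for $l\le k$ the vector $\bJ_i\phi_l$ is within
$o(\sqrt d)$ of column $l$ of $\Xi_i$. Thus $x_1,\dots,x_{k+1}$ are within
$o(\sqrt d)$ of the first columns of
\[
X_0+\big(\sqrt\tau\,\Xi_1+\sqrt{\bar\tau-\tau}\,\Xi_2+V+W\big)\sR^\top .
\]
This matrix has independent $\mathcal N(0,C)$ rows, which closes the induction.
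All moments of $|X|/\sqrt d$ are bounded, so the convergence holds in $L^1$.

Now run the network with $\Xi_2$ in place of $(\bJ_2\phi_k)_k$. By the Lipschitz
bound, $X$ changes by $o(\sqrt d)$ in $L^2$. The hidden noise becomes
$W+\sqrt{\bar\tau-\tau}\,\Xi_2$. It has row covariance $N_\tau-A$ and is
independent of $(\cG,\theta)$. This is exactly the model with $\bar\tau=\tau$, so
Lemma~\ref{ent} gives the second claim.

At $\tau=\bar\tau=0$, the state is Gaussian given $\cG$ and independent of
$\theta$. Lemma~\ref{ent} lets us replace $\theta$ by a standard Gaussian vector,
which gives \eqref{psi}.
\end{proof}

\subsection{Adjoint fields and monotonicity}

Let $\ell=-\frac12|Y-X\Lambda^{1/2}|^2$. The adjoint field is
$\pi=\nabla_\Omega\ell$, computed at fixed $Y$. If $\mathsf D_k$ is the Jacobian
of $r(\Pi\,\cdot,\theta)$ at $x_k$, then
\[
\pi_l=\sum_{k>l}\sR_{kl}\big[(Z\Lambda^{1/2})_k+\mathsf D_k^\top\pi_k\big],\qquad
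\nabla_{\bJ}\ell=\sum_k\pi_k\phi_k^\top .
\]
The discrete Gr\"onwall inequality yields
\begin{equation}\label{adj}
|\pi_l|\le w_l\,e^{K\kappa\sum_kw_k}\sum_k|(Z\Lambda^{1/2})_k| .
\end{equation}
Let $\hat\pi,\hat X,\hat\theta$ denote expectations given $\cF$. Triples are
ordered componentwise. Their positive cone is self-dual and spans the space.

\begin{lemma}\label{der}
For $\zeta$ in the interior of its domain,
\begin{equation}\label{grad}
\nabla_\zeta F_d^{\bar\tau}=\tfrac1d\,\E\big(\hat\pi^\top\hat\pi,\
\hat X^\top\hat X,\ |\hat\theta|^2\big),\qquad
\partial_\tau F^{\bar\tau}_d=\tfrac1d\,\E\big|\E[\nabla_\bJ\ell\mid\cF]\big|^2 .
\end{equation}
The first quantity is non-decreasing in $\zeta$, and the second is non-decreasing
in $\tau$.
\end{lemma}

\begin{proof}
The derivatives in $\Lambda$ and $\lambda$ are the I-MMSE relation
\cite{GSV,PV}: the gradient of the information in the signal-to-noise matrix is
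half the error matrix.

Increasing $A$ or $\tau$ reveals more of a Gaussian variable, $\Omega$ or $\bJ$,
whose total covariance is fixed. Realize the known part as a Brownian motion with
covariance rate $M$. The conditional density $p$ of $(Y,y)$ at a fixed point is
then a martingale. Its logarithmic gradient $g$ in the known part equals
$\hat\pi$ or $\E[\nabla_\bJ\ell\mid\cF]$, respectively. It\^o's formula for
$p\log p$ shows that $\mathsf h(Y,y\mid\cG)$ has derivative
$-\frac12\E\ip g{Mg}$. This proves \eqref{grad}.

When $A$ or $\tau$ increases, $\cF$ grows while $\pi,X,\theta,\nabla_\bJ\ell$ stay
the same. The second moments of their conditional expectations therefore
increase. Increasing $(\Lambda,\lambda)$ amounts to adding an independent
channel, so $\cF$ grows again. The field $\pi$ now changes, but integration by
parts under the posterior gives
$\hat\pi=\E[W\mid\cF](N_{\bar\tau}-A)^{-1}$. The same argument then applies to
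$W$.
\end{proof}

By \eqref{adj} and \eqref{grad}, the functions $F_d^{\bar\tau}$ are Lipschitz on
bounded sets, uniformly in $d$. From any sequence of dimensions, extract a
subsequence along which they converge locally uniformly for every rational
$\bar\tau$. By Lemma~\ref{gauss} the limits agree wherever two of them are
defined. They give one locally Lipschitz function $f$ on
\[
\{(\tau,\zeta):\ 0\le\tau\le1,\ \zeta\succeq0,\ A\prec N_\tau\},
\qquad\text{with } f(0,\cdot)=\psi .
\]
By Lemma~\ref{der}, each $F_d^{\bar\tau}$ is convex in $\tau$ and along positive
directions of $\zeta$. Its derivatives therefore converge to those of $f$ at
interior points where the latter exist. So $\nabla f:=\nabla_\zeta f$ is
non-decreasing in $\zeta$, and takes values in the convex set
\[
\mathcal A=\{p=(\hat Q,Q,\sigma m):\ \hat Q\succeq0,\ (Q,m)\text{ admissible}\}.
\]
Since $Z$ and $\kappa$ are independent, \eqref{adj} also gives
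\begin{equation}\label{apriori}
\hat Q_{ll}\le Kw_l^2\Big(\sum_k\Lambda_{kk}^{1/2}\Big)^2,
\end{equation}
where $K$ depends only on the quantities listed in Theorem~\ref{discrete}(a).

\subsection{Derivation of the Hamilton--Jacobi equation}

For $p\in\mathcal A$ let $H(p)=\ip{\hat Q}{G(Q,m)}$.

\begin{lemma}\label{HJ}
At every interior point where $f$ is differentiable,
$\partial_\tau f=H(\nabla f)$.
\end{lemma}

\begin{proof}
Fix such a point and a rational $\bar\tau>\tau$ with $A\prec N_{\bar\tau}$. Write
$\nabla f=(\hat Q,Q,\sigma m)$. We prove concentration of the overlaps by a
localization argument in the spirit of \cite{Ba,EM}.

\emph{Step 1: fluctuations of the log-density.} Let
$\mathbf u=(X\Lambda^{1/2},\sqrt\lambda\theta)$ and $\mathbf Z=(Z,z)$. Put
\[
\Psi=\log\E'\exp\big(-\tfrac12|\mathbf u+\mathbf Z-\mathbf u'|^2\big),
\]
where $\E'$ averages over fresh copies of $(\theta,\bJ_2,W)$ entering
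$\mathbf u'$. Consider the gradient of $\Psi$ in $\theta$ and all the Gaussian
variables. It is bounded by the posterior average of
$K(\kappa^L+\kappa'^L)|\mathbf u+\mathbf Z-\mathbf u'|$. A posterior sample and
the true variables have the same joint law with the observations. Hence
$\E|\nabla\Psi|^2\le Kd$, and the Poincar\'e inequality gives
$\operatorname{Var}\Psi\le Kd$. The argument is unchanged if one more Gaussian
channel is added.

\emph{Step 2: localization.} Let $\xi$ be $\theta$, or $Xa$ with $a\in\R^L$.
Reveal in addition $y_u=u\xi+B_u$, with a new Brownian motion $B$. This moves
$\zeta$ by $u(0,0,1)$ or $u(0,aa^\top,0)$. Let $\hat\xi_u$ and $\mathsf V_u$ be
the posterior mean and covariance of $\xi$. Let $\mathcal Z_u$ be the average of
$\exp(y_u\cdot\xi'-u|\xi'|^2/2)$ over $\xi'$ drawn from the posterior at $u=0$.
In terms of the innovation Brownian motion $\tilde B$, It\^o's formula gives
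\begin{equation}\label{filter}
\de\hat\xi_u=\mathsf V_u\,\de\tilde B_u,\qquad
\de\log\mathcal Z_u=\hat\xi_u\cdot\de\tilde B_u+\tfrac12|\hat\xi_u|^2\de u .
\end{equation}
By \eqref{grad}, the quantity
\[
\omega_d(u)=\frac1d\E|\hat\xi_u-\hat\xi_0|^2=\frac1d\int_0^u\E|\mathsf V_v|^2\de v
\]
is the increment of a directional derivative of $F_d^{\bar\tau}$. Convexity in
this direction and differentiability of $f$ imply
$\lim_{u\downarrow0}\limsup_d\omega_d(u)=0$.

Average the identity
$\mathsf V_0=\E[\mathsf V_v+(\hat\xi_v-\hat\xi_0)^{\otimes2}\mid\cF]$ over
$v\in[0,u]$, and integrate the second equation in \eqref{filter}. We obtain
\[
\frac1d\E|\mathsf V_0|\le\sqrt{\frac{\omega_d(u)}{ud}}+\omega_d(u),\qquad
\frac1d\E\Big||\hat\xi_0|^2-\frac2u\log\mathcal Z_u\Big|
\le K\sqrt{\omega_d(u)}+\frac K{\sqrt{ud}} .
\]
Also $\log\mathcal Z_u=\Psi_u-\Psi+|y_u|^2/(2u)$, where $\Psi_u$ includes the new
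channel. At fixed $u$, each of these terms has variance $O(d)$, the last one
again by the Poincar\'e inequality. Letting $d\to\infty$ and then $u\downarrow0$
shows that $|\mathsf V_0|/d$ and $(|\hat\xi_0|^2-\E|\hat\xi_0|^2)/d$ tend to zero
in $L^1$.

\emph{Step 3: the equation.} By polarization, $\hat X^\top\hat X/d\to Q$ and
$|\hat\theta|^2/d_\theta\to m$ in probability. Let primes denote an independent
posterior sample. The conditional second moment of $(x_k-\hat x_k)\cdot x'_l/d$
is at most $|\operatorname{Cov}(x_k\mid\cF)|\,|x'_l|^2/d^2$, which tends to zero
in probability. The same holds for $\hat x_k\cdot(x_l'-\hat x_l)/d$ and for
$\theta$. Hence $X^\top X'/d\to Q$ and $\theta\cdot\theta'/d_\theta\to m$.

Finally, \eqref{grad} can be written as
\[
\partial_\tau F_d^{\bar\tau}=\E\Big\langle\frac{\pi^\top\pi'}d,\
G\Big(\frac{(\Pi X)^\top\Pi X'}d,\frac{\theta\cdot\theta'}{d_\theta}\Big)\Big\rangle .
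\]
The second factor is bounded and tends to $G(Q,m)$ in probability. The first is
bounded in $L^2$ by \eqref{adj}, and its mean tends to $\hat Q$.
\end{proof}

\subsection{Ordered characteristics: proof of Theorem \ref{discrete}}

Solving the equation almost everywhere does not by itself determine $f$. We show
that, because $\nabla f$ is monotone, most paths in an ordered family do not feel
its singularities.

We use two velocity fields $\sv$ on $\mathcal A$. The first is
\[
\nabla H(p)=\big(G(Q,m),\ \hat Q\circ\partial_1G(Q,m),\
\sigma^{-1}\ip{\hat Q}{\partial_2G(Q,m)}\big).
\]
The second depends on an admissible pair $(Q^0,m^0)$. With
$(Q^u,m^u)=(1-u)(Q^0,m^0)+u(Q,m)$, it is
\begin{equation}\label{secant}
\sv(p)=\Big(G(Q^0,m^0),\ \int_0^1\hat Q\circ\partial_1G(Q^u,m^u)\de u,\
\frac1\sigma\int_0^1\ip{\hat Q}{\partial_2G(Q^u,m^u)}\de u\Big).
\end{equation}
Both fields are positive and non-decreasing. Their first components are at most
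$\Gamma$, and their other components are linear in $\hat Q$.

Let $\one=(\mathrm{Id},\mathrm{Id},1)$. Then $-|h|\one\preceq h\preceq|h|\one$ for
every triple $h$, and $|h|\le\ip\one h$ if $h\succeq0$. Let $f_\delta$ be the
mollification of $f$ in $\zeta$ by a smooth probability density supported in the
ball of radius $\delta$. Fix $\zeta_0=(A_0,\cdot,\cdot)\succ0$ with
$A_0\prec\Sigma$. For small $\delta$ and $|\eta|$, solve
\[
\dot\zeta_\eta(s)=\sv\big(\nabla f_\delta(1-s,\zeta_\eta(s))\big),\qquad
\zeta_\eta(0)=\zeta_0+\eta\one .
\]
The path is non-decreasing and satisfies $N_{1-s}-A(s)\succeq\Sigma-A(0)$. By
\eqref{apriori}, its speed grows at most linearly in $\Lambda$. It therefore
exists for $0\le s\le1$, and stays bounded and away from the boundary in $\zeta$,
uniformly in $\delta$ and $\eta$. The same is true of its Picard iterates. The
right-hand side is non-decreasing in $\zeta$, so induction on these iterates
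gives
\begin{equation}\label{order}
\zeta_{\eta'}(s)\succeq\zeta_\eta(s)+(\eta'-\eta)\one\qquad\text{for }\eta'\ge\eta .
\end{equation}
By Lemma~\ref{HJ}, $\partial_\tau f_\delta$ is the mollification of
$H(\nabla f)$ for almost every $\tau$. Set
$\mathrm{err}=|\partial_\tau f_\delta-H(\nabla f_\delta)|$.

\begin{lemma}\label{paths}
Fix finitely many sufficiently small triples $h$. For each small $\delta$ there is
$\eta\in[0,\sqrt\delta]$ such that, for all these $h$,
\[
\int_0^1\mathrm{err}\big(1-s,\zeta_\eta(s)+h\big)\de s\le K\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Fix $s$ and suppress $\tau=1-s$. By monotonicity, $\nabla f_\delta(\zeta)$ and all
the values of $\nabla f$ within distance $\delta$ of $\zeta$ lie between
$\nabla f_\delta(\zeta-2\delta\one)$ and $\nabla f_\delta(\zeta+2\delta\one)$.
Since $H$ is locally Lipschitz,
\[
\mathrm{err}(\zeta)\le
K\ip\one{\nabla f_\delta(\zeta+2\delta\one)-\nabla f_\delta(\zeta-2\delta\one)}.
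\]
Let $g(\eta)=\ip\one{\nabla f_\delta(\zeta_\eta(s)+h)}$, a bounded function. By
\eqref{order}, the error at $\zeta_\eta(s)+h$ is at most
$K[g(\eta+2\delta)-g(\eta-2\delta)]$. The integral of this bound over
$\eta\in[0,\sqrt\delta]$ telescopes and is $O(\delta)$. Integrate over $s$, sum
over $h$, and choose an $\eta$ at which the total is at most its average.
\end{proof}

Write $\zeta(s)$ for the chosen path and $p(s)=\nabla f_\delta(1-s,\zeta(s))$.
Taking $h=0$ in the lemma, the chain rule gives
\begin{equation}\label{action}
f(1,\zeta_0)=\psi(\zeta(1))-\int_0^1\big[\ip{\sv(p)}p-H(p)\big]\de s+O(\sqrt\delta).
\end{equation}

\paragraph{The upper bound.}
Use the velocity \eqref{secant}. By construction,
\[
\ip{\sv(p)}p-H(p)=\ip{\sv_2(p)}{Q^0}+\sigma\,\sv_3(p)\,m^0 .
\]
Write $\zeta(s)-\zeta(0)=(sG(Q^0,m^0),\Lambda^s,\lambda^s)$, and let $\omega(s)$
be the maximum of $\Lambda^s_{ll}/w_l^2$ over indices with $w_l>0$. When $\delta$
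and $\zeta_0-\zeta_\star$ are small, \eqref{apriori} gives
$\dot\Lambda^s_{ll}\le Kw_l^2(1+\omega(s))$. Gr\"onwall's inequality yields
$\Lambda^1_{ll}\le Mw_l^2$, and $\lambda^1$ is bounded as well.

Let $\delta\to0$ and then $\zeta_0\to\zeta_\star$. Any limit point
$(\Lambda,\lambda)$ of $(\Lambda^1,\lambda^1)$ satisfies, with
$(Q,m)=(Q^0,m^0)$,
\begin{equation}\label{value}
f(1,\zeta_\star)=\psi\big(G(Q,m),\Lambda_0+\Lambda,\gamma+\lambda\big)
-\ip\Lambda Q-\sigma\lambda m .
\end{equation}
Along our subsequence,
$2\sI_d\to\ip{\Lambda_0}C+\sigma\gamma-f(1,\zeta_\star)$. So \eqref{value} says
that $\lim\sI_d=\sP(Q,m,\Lambda)+\sS(m,\lambda)$. The pair $(Q,m)$ was arbitrary,
and hence $\lim\sI_d\le\sI$.

\paragraph{The lower bound.}
Use $\sv=\nabla H$, and choose $\zeta_0$ where $f(1,\cdot)$ is differentiable,
with gradient $p_0$. We claim that $p(s)$ stays close to $p_0$.

Fix a basis of the space of triples that consists of positive elements. Apply
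Lemma~\ref{paths} to $h=0$ and to these elements multiplied by $\pm\varrho$. For
each such $h$, let $p^h=\nabla f_\delta(1-s,\zeta(s)+h)$. Up to errors with
integral $O(\sqrt\delta)$,
\[
\frac{\de}{\de s}\big[f_\delta(1-s,\zeta(s)+h)-f_\delta(1-s,\zeta(s))\big]
=-\big[H(p^h)-H(p)-\ip{\nabla H(p)}{p^h-p}\big].
\]
Monotonicity of $\nabla f_\delta$ gives $p^h\succeq p$ or $p^h\preceq p$.
Monotonicity of $\nabla H$ makes $H$ convex on any such segment. The right-hand
side is therefore non-positive. Since $f_\delta$ is convex in the direction $h$,
we get, for all $s$,
\begin{align*}
\ip h{p(s)}&\le f_\delta(1-s,\zeta(s)+h)-f_\delta(1-s,\zeta(s))\\
&\le f(1,\zeta_0+h)-f(1,\zeta_0)+O(\sqrt\delta)
=\ip h{p_0}+o(\varrho)+O(\sqrt\delta).
\end{align*}
This holds for both signs and the whole basis. Thus $\sup_s|p(s)-p_0|\to0$ as
$\delta\to0$ and then $\varrho\to0$, as claimed.

It follows that $\zeta(1)\to\zeta_1:=\zeta_0+\nabla H(p_0)$. Evaluating $p(s)$ at
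$s=1$, and using \eqref{action}, we find
\[
p_0=\nabla\psi(\zeta_1),\qquad
f(1,\zeta_0)=\psi(\zeta_1)-\ip{\nabla H(p_0)}{p_0}+H(p_0).
\]
Let $\zeta_0\to\zeta_\star$ through points of differentiability. The gradients
$p_0$ are bounded and $\psi$ is smooth up to the boundary. Both identities
therefore hold at a limit point $p=(\hat Q,Q,\sigma m)$.

Write $\nabla H(p)=(G(Q,m),\Lambda,\lambda)$. The first identity becomes
\eqref{SE}, and the second becomes \eqref{value}. By the first and third
equations of \eqref{SE}, $(\Lambda,\lambda)$ is a critical point of the concave
function $\sP(Q,m,\cdot)+\sS(m,\cdot)$, so it is a maximizer. Hence
$\lim\sI_d=\sup_{\Lambda,\lambda}(\sP+\sS)\ge\sI$.

Every subsequential limit of $\sI_d$ thus equals $\sI$. The two constructions
above give (a) and (b). \qed

\subsection{From one trajectory to $n$}\label{tensor}

Given a causal network, let $\sE(m)=\inf_Q\sup_\Lambda\sP(Q,m,\Lambda)$. This
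function is non-increasing. For fixed $m$, define an auxiliary network
$\mathcal N_m$ with $\gamma=0$. Its field has covariance $G(\cdot,m)$ and does
not depend on the control, and its noise covariance is
\[
\Sigma+G(C,1)-G(C,m).
\]
It has the same $C$ as the original network, and its matrix $U$ is $U_{Q,m}$.
Since $\min_{m'}\sup_\lambda\sS(m',\lambda)=0$ at $\gamma=0$, with the minimum at
$m'=0$, Theorem~\ref{discrete} applied to $\mathcal N_m$ gives three facts.
\begin{itemize}
\item[(E1)] $\sE(m)$ is the limiting information of $\mathcal N_m$.
\item[(E2)] For each $0\preceq Q\preceq C$, there is $\Lambda\succeq0$ with
$\Lambda_{ll}\le Mw_l^2$ and $\sE(m)\le\sP(Q,m,\Lambda)$. The constant $M$ does
not depend on $m$.
\item[(E3)] The infimum is attained at a $Q$ that satisfies the first equation of
\eqref{SE} for some $\Lambda\succeq0$.
\end{itemize}

Now take $n$ trajectories with the same field and control. They form a causal
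network with block diagonal matrices. Its $C$ is block diagonal, because
$G(0,\cdot)=0$. Its auxiliary network therefore consists of $n$ copies of
$\mathcal N_m$, which are independent given the field. By (E1), its function
$\sE$ is $n$ times that of one trajectory. In particular, overlaps between
different trajectories cannot lower the variational problem.

Conditionally on $\theta$, each trajectory is a copy of $\mathcal N_1$. The chain
rule for information and Theorem~\ref{discrete} now give, for $n$ trajectories,
\begin{equation}\label{dformula}
\frac1dI(\theta;Y,y\mid X_0,\bJ)\to\min_m\Big\{\frac\sigma2
\big[\gamma(1-m)-m-\log(1-m)\big]+n\big[\sE(m)-\sE(1)\big]\Big\}.
\end{equation}
Here we used that the first term in braces equals $\sup_\lambda\sS(m,\lambda)$
for $m\ge\gamma/(1+\gamma)$. Both functions are minimal at $\gamma/(1+\gamma)$
and $\sE$ is non-increasing, so smaller values of $m$ do not affect the minimum.

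\subsection{Continuous time: proof of Theorem \ref{main}}\label{cont}

\paragraph{The DMFT solution.}
Let $\mathcal H=\R\oplus L^2\oplus L^2\oplus\ell^2$. Let $e_0$ be a unit vector
of the first summand, and $\mathsf b(t)=1_{[0,t]}$ in the second. Tensor powers,
followed by an isometry into $\ell^2$, give a polynomial map
$\phi:\mathcal H\to\ell^2$ with $\ip{\phi(e)}{\phi(e')}=G(\ip e{e'},1)$. Consider
\[
e(t)=e_0+\int_0^t\big[-\hat\mu(|e|^2)e+\phi(e)\big]\de u+\sqrt{2/\beta}\,\mathsf b(t).
\]
The drift is locally Lipschitz. By (A2), $|e-\sqrt{2/\beta}\,\mathsf b|$ decreases
whenever it is large, so the solution is global. Variation of constants and
orthogonality of the summands show that $C(t,s)=\ip{e(t)}{e(s)}$ solves
\eqref{dmft}. Uniqueness follows from Gr\"onwall's inequality.

\paragraph{Discretizing the Teacher.}
Take a grid $0=t_1<\dots<t_L=T$ that contains the $s_j$, with steps
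$\varepsilon_l=t_{l+1}-t_l\le\varepsilon$. Set $\varepsilon_L=1$, a value that
plays no role. Define a network by
\[
\sR_{kl}=\varepsilon_lR(t_k,t_l)1_{l<k},\quad (C_0)_{kl}=R(t_k,0)R(t_l,0),\quad
\Sigma=\operatorname{diag}\frac{2/\beta+\varepsilon}{\varepsilon_l},\quad
\Lambda_0=\operatorname{diag}\frac{1_{t_k\in\{s_j\}}}\Delta .
\]
Take $\chi=1$ on $[0,1+\max_tC(t,t)]$. Each step adds fresh noise, so the
correlation matrix $C^\varepsilon$ of this network is positive definite. Apart
from an extra noise of intensity $\varepsilon$, the network is the Euler scheme
of
\[
\bar x(t)=R(t,0)\bar x(0)+\int_0^tR(t,u)\big[r(\Pi\bar x(u),\theta)\de u
+\sqrt{2/\beta}\,\de B(u)\big],\qquad\bar x(0)\sim\mathcal N(0,\mathrm{Id}).
\]
The drift is bounded and Lipschitz given $\bJ$. Gr\"onwall's inequality and the
exponential moments of $\kappa$ give $\E|x_k-\bar x(t)|^2\le K\varepsilon d$
whenever $|t-t_k|\le\varepsilon$.

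Run the same scheme in $\mathcal H$, with the extra noise in the third summand.
It gives vectors $e^\varepsilon_k$ with
$|e^\varepsilon_k-e(t_k)|^2\le K\varepsilon$. For small $\varepsilon$ the cutoff
is inactive on them, and their Gram matrix is $C^\varepsilon$. Applying
Lemma~\ref{gauss} and letting $\varepsilon\to0$, we get
$|\bar x(t)|^2/d\to C(t,t)$ in probability for each $t$.

Hence $\bar x$ solves \eqref{teacher} up to a drift whose integrated norm is
$o(\sqrt d)$ in probability. Couple it with the Teacher by using the same $B$ and
$x(0)=\sqrt d\,\bar x(0)/|\bar x(0)|$. On a ball of radius $\rho\sqrt d$ the
drift in \eqref{teacher} is $K_\rho\kappa$-Lipschitz, and
$\sup_t|\bar x(t)|/\sqrt d$ is tight. Gr\"onwall's inequality gives
$\sup_t|x(t)-\bar x(t)|/\sqrt d\to0$ in probability.

By (A2), the It\^o drift of $|x|^2/d$ is at most $K\kappa^K$. All moments of
$|x(t)|^2/d$ are thus bounded, and the last convergence holds in $L^2$ at each
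time. Apply Lemma~\ref{ent} twice: first given the field and the initial vectors,
and then given $\theta$ as well. For $\Delta>0$, it shows that every limit point
of $I_d(\gamma)$ is within $K\sqrt\varepsilon$ of the right-hand side of
\eqref{dformula}.

\paragraph{Convergence of the formula.}
Write $\sE^\varepsilon$ for the function $\sE$ of this network. We show that
$\sE^\varepsilon(m_\varepsilon)\to\cE(m)$ whenever $m_\varepsilon\to m$. This
implies that the convergence is uniform and that $\cE$ is continuous, which
proves (i).

The kernels $0\preceq Q\preceq C$ are exactly those of the form
$\ip{e(t)}{Oe(s)}$, with $0\preceq O\preceq1$ an operator on $\mathcal H$. The
same holds for matrices $0\preceq Q^\varepsilon\preceq C^\varepsilon$, with the
vectors $e_k^\varepsilon$ and an operator $O_\varepsilon$. View matrices as step
kernels. If $O_\varepsilon\to O$ weakly, then $C^\varepsilon$, $Q^\varepsilon$
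and $U_{Q^\varepsilon,m_\varepsilon}$ converge uniformly to $C$, $Q$ and
$U_{Q,m}$, because $e([0,T])$ is compact.

An operator $\Lambda$ defines a matrix
$\Lambda^\varepsilon_{kl}=\ip{1_{[t_k,t_{k+1})}}{\Lambda1_{[t_l,t_{l+1})}}$, with
zero last row and column. Then $\sP(Q^\varepsilon,m_\varepsilon,\Lambda^\varepsilon)$
is the expression \eqref{pot} evaluated on the step kernels. For positive
operators,
$|\log\det(1+\Lambda U)-\log\det(1+\Lambda U')|\le\tr\Lambda\,\|U-U'\|_{\rm op}$.
Therefore
\[
\sP(Q^\varepsilon,m_\varepsilon,\Lambda^\varepsilon)\to\mathcal P(Q,m,\Lambda),
\qquad\text{uniformly over }\tr\Lambda\le K .
\]
For the lower bound, take minimizers $Q^\varepsilon$, extract a weak limit of
$O_\varepsilon$, and test against each fixed $\Lambda$. This gives
$\liminf\sE^\varepsilon(m_\varepsilon)\ge\cE(m)$.

For the upper bound, fix $O_\varepsilon=O$ and use (E2). We have
$w_l\le K\varepsilon_l$ and $w_L=0$. So the matrix supplied by (E2) comes from the
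operator with step kernel $\Lambda_{kl}/(\varepsilon_k\varepsilon_l)$, whose trace
is at most $KMT$. Hence
$\limsup\sE^\varepsilon(m_\varepsilon)\le\sup_\Lambda\mathcal P(Q,m,\Lambda)$ for
every $Q$, as required.

\paragraph{The error.}
By the I-MMSE relation, $I_d$ is concave with derivative
$\frac12\sigma_d\mmse_d$. The limit \eqref{formula} is a minimum of affine
functions of $\gamma$, and its right derivative is
$\frac\sigma2(1-m_*(\gamma))$. Concavity gives
$\liminf_dI_d'(\gamma)\ge I'(\gamma^+)$, with convergence at each $\gamma>0$ where
$I$ is differentiable. The right derivative is right-continuous. This proves
(ii).

\paragraph{Exact measurements.}
Let $\beta<\infty$ and $\Delta\le1$, and condition on $r$ and the initial states.
The noisy snapshots $Y$ and their noise $Z$ together determine the exact
snapshots. The chain rule then gives
\[
0\le d\big(I_d|_{\Delta=0}-I_d|_\Delta\big)=I(\theta;Z\mid Y,y)\le I(Z;Y\mid\theta).
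\]
Let $\varphi^\alpha$ be piecewise linear, with $\varphi^\alpha(0)=0$ and
$\varphi^\alpha(s_j)=\sqrt\Delta Z_j^\alpha$. The last information is at most the
expected relative entropy of the law of $(x^\alpha+\varphi^\alpha)_\alpha$, given
$(Z,\theta)$, with respect to that of $(x^\alpha)_\alpha$. If $\mathsf a$ is the
drift in \eqref{teacher}, Girsanov's theorem bounds this by
\[
\frac\beta4\sum_\alpha\E\int_0^T\big|\dot\varphi^\alpha+\mathsf a(x^\alpha)
-\mathsf a(x^\alpha+\varphi^\alpha)\big|^2\de t\le K\Delta d ,
\]
where we used the moment bounds above. The limits $d\to\infty$ and
$\Delta\downarrow0$ therefore commute. The concavity argument for (ii) applies
unchanged, which proves (iii). \qed

\section{Learning curves}

In this section $\Delta>0$, $\gamma=0$, and $G$ does depend on $m$. By
\eqref{formula}, $m_*$ depends on $n$ and $\sigma$ only through $\nu=n/\sigma$.
It is the largest minimizer of
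\[
S(m)+\nu\,\cE(m),\qquad S(m)=-\tfrac12\big[m+\log(1-m)\big].
\]
Since $\cE$ is non-increasing, $m_*$ is non-decreasing in $\nu$. Let $b_0$ be the
smallest $b\ge1$ such that $g_{ab}>0$ for some $a$.

\subsection{Thresholds and dependence on the horizon}

\begin{corollary}\label{cor}
Under these assumptions, together with {\rm(A1)} and {\rm(A2)}:
\begin{itemize}
\item[(a)] If $b_0=1$, then $m_*>0$ for all $\nu>0$. If $b_0\ge2$, there is
$\nu_c\in(0,\infty)$ such that $m_*=0$ for $\nu<\nu_c$ and $m_*>0$ for
$\nu>\nu_c$. If $b_0\ge3$, then $\inf_{\nu>\nu_c}m_*>0$.
\item[(b)] Let $\beta=\infty$ and $P=1$, fix $T$, and let $\Delta\downarrow0$. If
$n>\sigma$, then $c\Delta\le1-m_*\le K\Delta$. If $n<\sigma$, then $1-m_*\ge c$.
\item[(c)] Suppose that $\beta<\infty$, or that
$\hat\mu(0)\le0<\partial_1G(0,1)$. Then $1-m_*\le K\sigma/n$ for all $T\ge1$ and
$\Delta\le1$, where $K$ depends only on $G$, $\hat\mu$ and $\beta$.
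\end{itemize}
\end{corollary}

The recursion for $C^\varepsilon$ has non-negative terms, so $C\ge0$ pointwise.
By \eqref{dmft}, $C$ is then strictly positive. Hence
\[
\rho_a=\big(\Delta+C(T,T)\big)^{-a-1}\Big(\int_0^TR(T,u)\,C(T,u)^a\de u\Big)^2>0 .
\]

\begin{lemma}\label{slope}
For $0\le m\le m'\le1$, with $K$ independent of $m$ and $m'$,
\[
\tfrac12\sum_{a,b}g_{ab}\,\rho_a\,(m'^b-m^b)\le\cE(m)-\cE(m')
\le K\sum_{a,b}g_{ab}(m'^b-m^b).
\]
\end{lemma}

\begin{proof}
We argue on the grid and then let $\varepsilon\to0$. For a given $Q$, put
\[
E=U_{Q,m}-U_{Q,m'}=\sum_{a,b}g_{ab}(m'^b-m^b)\,\sR\,Q^{\circ a}\sR^\top\succeq0 .
\]
For the upper bound, let $Q$ be optimal at $m'$, and take $\Lambda$ from (E2) at
$m$. Then
$\sE(m)-\sE(m')\le\frac12\ip{\Lambda_0+\Lambda}E\le K\max_{kl}|E_{kl}|$.

For the lower bound, take $Q$ from (E3) at $m$, and write $U=U_{Q,m}\preceq C$.
Let $\iota$ be the last coordinate vector. Every
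$\tilde\Lambda=\Lambda_0+\Lambda$ dominates $\iota\iota^\top/\Delta$. The matrix
$U(1+\tilde\Lambda U)^{-1}$ increases with $U$ and decreases with
$\tilde\Lambda$, while $(1+\tilde\Lambda U)^{-1}\tilde\Lambda$ does the opposite.
Therefore
\[
Q\succeq\frac{C\iota\iota^\top C}{\Delta+C_{LL}},\qquad
(1+\tilde\Lambda U)^{-1}\tilde\Lambda\succeq\frac{\iota\iota^\top}{\Delta+C_{LL}}
\quad\text{for all }\Lambda\succeq0 .
\]
By the second inequality and concavity of $\log\det$,
\[
\sP(Q,m',\Lambda)\le\sP(Q,m,\Lambda)-\frac{E_{LL}}{2(\Delta+C_{LL})} .
\]
Take the supremum over $\Lambda$. Then bound $E_{LL}$ from below using the first
inequality and the Schur product theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Lemma~\ref{slope} gives $cm^{b_0}\le\cE(0)-\cE(m)\le Km^{b_0}$. The threshold
for $m_*>0$ is
\[
\nu_c=\inf_{0<m<1}\frac{S(m)}{\cE(0)-\cE(m)} .
\]
We have $S(m)\ge m^2/4$, and $S(m)\sim m^2/4$ near zero. So $\nu_c=0$ if $b_0=1$,
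and $0<\nu_c<\infty$ otherwise. Whenever $m_*>0$, we have
$m_*^2/4\le K\nu m_*^{b_0}$. Together with monotonicity in $\nu$, this gives the
jump for $b_0\ge3$.

(b) We first show that, with constants independent of $\Delta$,
\begin{equation}\label{sandwich}
\tfrac12\log\big(1+c(1-m)/\Delta\big)\le\cE(m)\le
\tfrac12\log\big(1+K(1-m)/\Delta\big).
\end{equation}
For the lower bound, take $\Lambda=0$ and use
$U_{Q,m}(T,T)\ge U_{C,m}(T,T)\ge c(1-m)$.

For the upper bound, let $Q$ solve \eqref{dmft} with the same $R$ and with
$G(\cdot,m)$ in place of $G(\cdot,1)$. Monotone iteration from zero gives
$0\preceq Q\preceq C$. Then $U_{Q,m}=C-Q$, and Gr\"onwall's inequality bounds this
kernel by $K(1-m)$. Finally, for $U=C-Q$,
\[
\log\det\big(1+(\Lambda\oplus\Delta^{-1})U\big)\le
\log\big(1+U(T,T)/\Delta\big)+\tr\Lambda U .
\]
This proves \eqref{sandwich}.

Write $v=1-m$. Up to an additive constant and a uniformly bounded error, the
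objective in \eqref{formula} is $\frac n2\log(\Delta+v)-\frac\sigma2\log v$. If
$n>\sigma$, comparison with $v=\Delta$ keeps $v/\Delta$ in a compact subset of
$(0,\infty)$ at the minimizer. If $n<\sigma$, comparison with $v=1$ bounds
$\log(1/v)$.

(c) We first bound $\rho_a$ from below, uniformly in $T$. The function
$q(t)=C(t,t)$ satisfies
\[
\dot q=-2\hat\mu(q)q+\frac2\beta+2\int_0^tR(t,u)\,G(C(t,u),1)\de u .
\]
The integral equals $\ip{e(t)}{\phi(e(t))}$ and lies between $0$ and
$\sqrt{qG(q,1)}$. By (A2), $q$ is bounded on $[0,\infty)$. It follows that
$|e(t)-e(u)|\le K|t-u|^{1/2}$ for $|t-u|\le1$.

If $\beta<\infty$, then $\dot q>0$ whenever $q$ is small. If $\beta=\infty$, then
$|\dot e|\le K|e|$, because $\phi(0)=0$. So there is $t_0>0$ such that
$R(t,u)\ge\frac12$ and $C(t,u)\ge\frac12q(t)$ for $0\le t-u\le t_0$. For
$t\ge t_0$ this gives
\[
\dot q\ge\big[\tfrac12t_0\,\partial_1G(0,1)-2\hat\mu(q)\big]q ,
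\]
which is again positive for small $q$. In both cases $\inf_tq(t)>0$. Integrating
over $u$ close to $T$ then gives $\rho_a\ge c$ for all the exponents $a$ that
occur in $G$.

Lemma~\ref{slope} and minimality now give
$S(m')-S(m_*)\ge c\nu(m'^{b_0}-m_*^{b_0})$ for $m'>m_*$. If $m_*\le\frac12$, the
choice $m'=\frac34$ bounds $\nu$, and the claim is trivial. Otherwise let
$m'\downarrow m_*$ to get $1/(1-m_*)\ge c\nu$.
\end{proof}

\subsection{A specific simple setting}

The example simulated in \cite{U} has $G(q,m)=g_1qm+\frac12g_2q^2$ with $g_1>0$,
$\hat\mu(z)=z$, $\beta=\infty$ and $P=1$. With noisy endpoints, it satisfies the
hypotheses of all three parts of Corollary~\ref{cor}, with $b_0=1$. Letting
$m'\downarrow m_*$ in Lemma~\ref{slope} gives $S'(m_*)\ge\frac12\nu g_1\rho_1$,
that is,
\[
1-m_*\le\frac{\sigma}{\sigma+n\,g_1\rho_1}.
\]
The constant $\rho_1$ stays bounded away from zero as $T$ grows, and the proof of
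this uses only the part of the path close to $T$. The endpoint is correlated with
the forces that have just acted on it. It therefore carries information on the
control even if the initial condition has been forgotten.

\section{Conclusions and Perspectives}

We have computed the limiting mutual information of the Gaussian neural
differential equations of \cite{U}, for polynomial covariance and confinement and
for noisy measurements or dynamics. The resulting learning curve bounds every
algorithm, and it is attained with an infinitesimal hint. Two directions remain
open.
\begin{itemize}
\item We have not shown that $m_*$ can be reached in polynomial time. By analogy
with \cite{BKMMZ}, one expects message passing to reach the smallest solution of
\eqref{SE}. A hard phase would then occur where that solution is not the
minimizer.
\item The limit $d\to\infty$ is taken first throughout. We do not treat horizons
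or sample sizes that grow with $d$. A deterministic Teacher with exact data is
covered only through the limit in Corollary~\ref{cor}(b). At $\gamma=0$ exactly,
we prove only the lower bound on the error.
\end{itemize}
The argument with ordered characteristics rests on the monotonicity of two
gradients, not on joint convexity. It may therefore also apply to the multilayer
and autoregressive Teachers proposed in \cite{U}.

\end{document}
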